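# A Short Proof for Split and Diameter Bipartitioning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yan and Sriskandarajah (1996) gave an $O(N^2)$ algorithm that takes symmetric, nonnegative dissimilarities on $N$ entities and returns one bipartition for each Pareto optimal pair of diameter and split. In particular, it minimizes every weighted difference $\alpha d-(1-\alpha)s$, $0\le\alpha\le1$, of the diameter $d$ and the split $s$ over all bipartitions. We give a short, self-contained proof of their theorem, for the same algorithm, with the same time bound, and with ties broken arbitrarily. One elementary lemma, about deleting the lightest edge of a cycle, accounts for both the initialization and every update of the diameter. The only result used without proof is that minimum and maximum spanning trees can be computed in $O(N^2)$ time.

**Keywords:** Diameter; Split; Bipartition; Pareto optimality; Spanning tree; Odd cycle.

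## 1. Introduction

A good clustering keeps dissimilar entities apart and similar entities together. The first aim is measured by the diameter, which is the largest dissimilarity inside a cluster. The second is measured by the split, which is the smallest dissimilarity between clusters. Optimizing the diameter alone may dissect a natural group (Cormack 1971), and optimizing the split alone may chain unrelated entities together (Johnson 1967). Delattre and Hansen (1980) therefore studied partitions that are Pareto optimal for the two criteria.

For two clusters, Wang, Yan and Sriskandarajah (1996, Theorem 3) showed that the entire trade-off can be found in $O(N^2)$ time. Their Algorithm WSDS merges entities along a minimum spanning tree, and repairs a maximum spanning tree after each merge. Their analysis draws on three earlier results:

- the characterization of possible diameters by Hansen and Jaumard (1987);
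- the optimality of a bicolored maximum spanning tree (Guénoche 1989; Monma and Suri 1991; see also Asano, Bhattacharya, Keil and Yao 1988);
- the characterization of possible splits by Delattre and Hansen (1980).

It then argues that the repaired tree does not depend on the order in which tied edges are merged. This step leads to three cases concerning two overlapping cycles, which are left for the reader to check.

Two later papers are close to ours. Wang and Chen (2012) use the same merging scheme to maximize the ratio of split to diameter. They compute a new maximum spanning tree in every round, so their bound is $O(N^3)$. Xu and Yang (2026, equation (1)), working with prescribed cluster sizes, show by a parity argument that the diameter of any bipartition is the larger of two numbers: the minimum diameter, and the largest weight of an edge of a maximum spanning tree lying inside a cluster. Their identity is the case of our equation (3) in which nothing has been merged.

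In this paper, we observe that a formula of this kind survives the deletion of a lightest edge from *any* cycle of *any* graph. It holds for the complete graph by the definition of diameter, and so it holds throughout the algorithm. We never need to show that the repaired tree is a maximum spanning tree of a contracted graph, to account separately for dissimilarities inside merged groups, or to compare two orders of merging. None of the three results listed above is assumed.

The algorithm and the theorem are due to Wang, Yan and Sriskandarajah, and our ingredients are classical. Deleting an extreme edge of a cycle is the "red rule" for spanning trees (Tarjan 1983). Odd cycles underlie the work on diameters cited above. A spanning forest together with one witness of an odd cycle is a familiar certificate in dynamic bipartiteness testing (Eppstein, Galil, Italiano and Nissenzweig 1997). Our contribution is to derive the theorem from a single invariant.

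Section 2 sets out the problem, and Section 3 presents the algorithm, the invariant and the theorem. Sections 4 and 5 give an example and a small extension, and Section 6 concludes. The proof of the theorem, including the time bound, is in the Appendix.

## 2. Problem Formulation

Let $G$ be the complete graph on a set $V$ of $N\ge2$ entities. Each edge $e$ has a weight $f(e)\ge0$, the dissimilarity of its ends. Weights may be tied, and no triangle inequality is assumed.

A *bipartition* $P$ divides $V$ into two nonempty clusters, which we regard as colors. An edge is *cut* if its ends have different colors, and *uncut* otherwise. For a weighted graph $H$ whose vertices are colored by $P$, let $m(H,P)$ be the largest weight of an uncut edge of $H$, or $0$ if there is none. The diameter and the split of $P$ are

$$d(P)=m(G,P),\qquad s(P)=\min\{f(e): P\text{ cuts }e\}. \tag{1}$$

Put $g(\alpha,P)=\alpha d(P)-(1-\alpha)s(P)$. We say that $P$ *dominates* $Q$ if $g(\alpha,P)\le g(\alpha,Q)$ for all $\alpha\in[0,1]$, or equivalently, if $d(P)\le d(Q)$ and $s(P)\ge s(Q)$.

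**Dominance class.** *A set $\mathbf D$ of bipartitions is a dominance class if every bipartition is dominated by a member of $\mathbf D$, and no member dominates a different member.*

Such a set contains exactly one bipartition for each Pareto optimal pair $(d,s)$. For every $\alpha\in[0,1]$, it contains a minimizer of $g(\alpha,\cdot)$.

Let $T_1$ be a minimum spanning tree and $T_2$ a maximum spanning tree of $G$. Both can be computed in $O(N^2)$ time (Prim 1957). An edge outside $T_1$ is a heaviest edge of the cycle it closes with $T_1$, since otherwise an exchange would improve the tree. For the same reason, an edge outside $T_2$ is a lightest edge of the cycle it closes with $T_2$.

Number the edges of $T_1$ so that $f(e_1)\le\dots\le f(e_{N-1})$. If $P$ cuts an edge $(u,v)$, it also cuts some edge on the path from $u$ to $v$ in $T_1$, and that edge is no heavier. This proves the known formula (cf. Delattre and Hansen 1980)

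$$s(P)=\min\{f(e_j): P\text{ cuts }e_j\}. \tag{2}$$

## 3. The Dominance Class

The algorithm maintains a tree $T$, whose vertices are groups of entities, and a number $\delta$. When two vertices are identified, all edges are kept, with their weights. A loop counts as a cycle of length one, and two parallel edges count as a cycle of length two. The basic operation is the following.

**Breaking a cycle.** *Delete any lightest edge $e$ of the cycle. If the cycle has odd length, also replace $\delta$ by $\max\{\delta,f(e)\}$.*

The *bicoloring* of a tree with at least two vertices is the unique bipartition that cuts all its edges.

```
Algorithm WSDS (Wang, Yan and Sriskandarajah 1996)

 1  compute T_1 and T_2, and sort the edges of T_1;
 2  T := T_2;
    δ := the largest weight of an edge that closes
         an odd cycle with T_2 (0 if there is none);
 3  P^0 := the bicoloring of T;  D := {P^0};  σ := s(P^0);
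 4  if σ = f(e_{N-1}), return D;
 5  for i = 1 to N-2 do
 6      identify the vertices of T that contain the ends of e_i;
 7      break the resulting cycle;
 8      if f(e_{i+1}) > f(e_i) then
 9          P^i := the bicoloring of T;
10          if s(P^i) > σ then
                remove from D the members dominated by P^i;
                insert P^i in D;  σ := s(P^i);
11  return D.
```

Since $T_1$ has no cycle, the two vertices in line 6 are distinct. Identifying them turns the path between them into the only cycle, and line 7 restores a tree. After $i$ iterations, the vertices of $T$ are the $N-i\ge2$ components of $(V,\{e_1,\dots,e_i\})$. Thus $P^i$ is a bipartition of $V$ that cuts none of $e_1,\dots,e_i$. We call the bipartitions computed in lines 3 and 9 *candidates*.

**Remark.** Lines 6 and 7 are the original Procedure **merge**, in which $\delta$ is called $d$. That procedure has a separate branch for merging the ends of an edge of $T$. Here this is simply the case of a loop.

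The idea of the proof is that $\delta$ retains everything the deleted edges can contribute to the diameter. More precisely, after $i$ iterations, every bipartition $Q$ that cuts none of $e_1,\dots,e_i$ satisfies

$$d(Q)=\max\{\delta,\ m(T,Q)\}. \tag{3}$$

The first term does not depend on $Q$, and bicoloring $T$ makes the second term zero. The bicoloring therefore has the least diameter compatible with the merges, and this diameter is $\delta$.

**Theorem 1.** (Wang, Yan and Sriskandarajah 1996, Theorem 3) *For any symmetric, nonnegative dissimilarities on $N\ge2$ entities, and however ties are broken, Algorithm* WSDS *returns a dominance class of bipartitions in $O(N^2)$ time.*

Equation (3) and Theorem 1 are proved in the Appendix.

## 4. An Example

The five entities of Table 1 produce an even cycle, a triangle and a loop, in that order. Here $T_2$ is the path 1–2–3–4–5. For $T_1$ we take the edges $(1,3),(2,5),(1,4),(2,4)$. The heaviest edge closing an odd cycle with $T_2$ is $(1,5)$, so initially $\delta=5$.

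| | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| **1** | 9 | 1 | 2 | 5 |
| **2** | | 6 | 4 | 1 |
| **3** | | | 8 | 4 |
| **4** | | | | 7 |

Table 1. Dissimilarities for the Example

| $i$ | $e_i$ | Cycle | Deleted edge | $\delta$ | Candidate | Split |
|---|---|---|---|---|---|---|
| 0 | | | | 5 | {1,3,5}, {2,4} | 1 |
| 1 | (1,3) | (1,2), (2,3) | (2,3) | 5 | none, as $f(e_2)=f(e_1)$ | |
| 2 | (2,5) | (1,2), (3,4), (4,5) | (4,5) | 7 | {1,3}, {2,4,5} | 2 |
| 3 | (1,4) | (3,4) | (3,4) | 8 | {1,3,4}, {2,5} | 4 |

Table 2. The Run of the Algorithm

Table 2 shows the run. Each candidate has diameter $\delta$, as (3) predicts, and the output is $\{P^0,P^2,P^3\}$. The respective objective values are $6\alpha-1$, $9\alpha-2$ and $12\alpha-4$. Thus $P^3$ is optimal for $\alpha\le1/2$, and $P^0$ for $\alpha\ge1/2$. The bipartition $P^2$ is Pareto optimal, although no value of $\alpha$ selects it.

## 5. An Extension

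The proof of (3) uses nothing about the weights of the merged pairs $e_i$. Separation and homogeneity may therefore be measured from different data.

**Corollary 1.** *Let the split be defined by $f_1$ and the diameter by $f_2$, where $f_1$ and $f_2$ are symmetric, nonnegative dissimilarities on the same $N\ge2$ entities. A dominance class of bipartitions can be found in $O(N^2)$ time.*

**Proof.** Use $f_1$ for $T_1$, for all splits, and in the tests of lines 4 and 8. Use $f_2$ for $T_2$, $T$, $\delta$ and $m$. The proof of Theorem 1 never compares a quantity of the first kind with one of the second, so it applies unchanged. ∎

## 6. Conclusion

We have derived the theorem of Wang, Yan and Sriskandarajah from two formulas. Equation (2) reads the split from a fixed tree, and equation (3) reads the diameter from a shrinking tree and one number. The same formulas give both correctness and the linear cost of an iteration. Since (3) holds whichever lightest edge is deleted and whichever pair is merged next, the order of tied edges needs no analysis. The argument depends on two colors alternating along a path, and we make no claim for three or more clusters.

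## Appendix

The proof of Theorem 1 rests on the following observation.

**Lemma 1.** *Let $H$ be a graph with nonnegative weights, possibly with loops and parallel edges, and let $Q$ be any assignment of two colors to its vertices. Breaking a cycle of $H$ does not change $\max\{\delta,m(H,Q)\}$.*

**Proof.** Let $C$ be the cycle and $e$ the deleted edge. If another edge of $C$ is uncut, that edge remains and weighs at least $f(e)$, so neither deleting $e$ nor raising $\delta$ to $f(e)$ affects the maximum. Otherwise the colors alternate along $C-e$, so $e$ is uncut exactly when $C$ is odd. Then $f(e)$ leaves the maximum through $m(H,Q)$ exactly when it enters through $\delta$. ∎

**Proof of Theorem 1.**

*The invariant.* Let $Q$ cut none of $e_1,\dots,e_i$. By (1), equation (3) holds with $G$ in place of $T$ and $\delta=0$. For each edge outside $T_2$ in turn, break the cycle it closes with $T_2$ by deleting that edge, which is a lightest one. The result is exactly the pair $(T,\delta)$ of line 2. Each of the first $i$ iterations then identifies two vertices of the same color under $Q$, which does not change the set of uncut edges, and breaks a cycle. By Lemma 1, equation (3) survives all these steps.

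Let $\delta_i$ be the value of $\delta$ after $i$ iterations. A candidate $P^i$ cuts every edge of the current tree, so (3) gives

$$d(P^i)=\delta_i\le d(Q)\quad\text{whenever $Q$ cuts none of } e_1,\dots,e_i. \tag{4}$$

*Dominance.* If the algorithm stops in line 4, then $P^0$ has minimum diameter by (4) and maximum split by (2), so $\{P^0\}$ is a dominance class.

Otherwise, take any bipartition $Q$, and let $i$ be the number of edges of $T_1$ of weight less than $s(Q)$. By (2), $i\le N-2$ and $f(e_{i+1})=s(Q)$. Hence $i=0$ or $f(e_{i+1})>f(e_i)$, so the candidate $P^i$ is computed. Neither $Q$ nor $P^i$ cuts any of $e_1,\dots,e_i$, and therefore (4) and (2) give

$$d(P^i)\le d(Q),\qquad s(P^i)\ge f(e_{i+1})=s(Q).$$

Thus every bipartition is dominated by a candidate.

Since $\delta$ never decreases, the candidates appear in nondecreasing order of diameter. A candidate rejected in line 10 is therefore dominated by the last one inserted, whose split is $\sigma$. An accepted candidate has a larger split than every current member, so none of them dominates it, and it removes exactly those that it dominates. By induction and transitivity, every candidate is dominated by a member of the final $\mathbf D$, and no member dominates another. So $\mathbf D$ is a dominance class.

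*Time.* Lines 1–4 take $O(N^2)$ time. For line 2, it suffices to scan all edges, because an edge closes an odd cycle with $T_2$ exactly when the bicoloring of $T_2$ leaves it uncut.

Label each entity by the vertex of $T$ containing it. As $T$ has fewer than $N$ edges, relabeling, rebuilding its adjacency lists, finding and breaking the cycle, and bicoloring each take $O(N)$ time. The diameter of a candidate is $\delta$ by (4), and its split is found in $O(N)$ time by (2). Storing these two numbers with each of the fewer than $N$ members of $\mathbf D$, we can carry out line 10 in $O(N)$ time. There are $N-2$ iterations, so the total is $O(N^2)$. ∎

## References

ASANO, T., BHATTACHARYA, B., KEIL, M., and YAO, F. (1988), "Clustering Algorithms Based on Minimum and Maximum Spanning Trees," in *Proceedings of the Fourth Annual Symposium on Computational Geometry*, 252-257.

CORMACK, R. M. (1971), "A Review of Classification," *Journal of the Royal Statistical Society, Series A, 134*, 321-367.

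DELATTRE, M., and HANSEN, P. (1980), "Bicriterion Cluster Analysis," *IEEE Transactions on Pattern Analysis and Machine Intelligence, PAMI-2*, 277-291.

EPPSTEIN, D., GALIL, Z., ITALIANO, G. F., and NISSENZWEIG, A. (1997), "Sparsification: A Technique for Speeding Up Dynamic Graph Algorithms," *Journal of the ACM, 44*, 669-696.

GUÉNOCHE, A. (1989), "Partitions with Minimum Diameter," Conference of the I.F.C.S., Charlottesville.

HANSEN, P., and JAUMARD, B. (1987), "Minimum Sum of Diameters Clustering," *Journal of Classification, 4*, 215-226.

JOHNSON, S. C. (1967), "Hierarchical Clustering Schemes," *Psychometrika, 32*, 241-254.

MONMA, C., and SURI, S. (1991), "Partitioning Points and Graphs to Minimize the Maximum or the Sum of Diameters," in *Graph Theory, Combinatorics and Applications*, Eds., Y. Alavi, G. Chartrand, O. R. Oellermann and A. J. Schwenk, New York: Wiley, 899-912.

PRIM, R. C. (1957), "Shortest Connection Networks and Some Generalizations," *Bell System Technical Journal, 36*, 1389-1401.

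TARJAN, R. E. (1983), *Data Structures and Network Algorithms*, Philadelphia: SIAM.

WANG, J., and CHEN, J. (2012), "Clustering to Maximize the Ratio of Split to Diameter," in *Proceedings of the 29th International Conference on Machine Learning*, arXiv:1206.4605.

WANG, Y., YAN, H., and SRISKANDARAJAH, C. (1996), "The Weighted Sum of Split and Diameter Clustering," *Journal of Classification, 13*, 231-248.

XU, C., and YANG, M. (2026), "An Optimal Algorithm for Cardinality-Constrained Diameter Partitioning," arXiv:2605.03431.
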